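# A Direct Soundness Proof for the Verification of Relational Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational property constrains several program executions at once. Blatter, Kosmatov, Prevosto and Le Gall showed that an ordinary verification condition generator can establish such properties for a While language with pointers and mutually recursive procedures. Their theorem states that if the procedure conditions hold, and the relational precondition implies the auxiliary and main conditions, then the relational property holds in the sense of partial correctness. Their proof combines a theory of bounded procedure inlining, a recursion theorem, a structural induction on commands and an induction on relational Hoare triples. We prove the same theorem, under the same hypotheses, from a single lemma about a single execution. The lemma follows by induction on that execution and is then applied once to each program. The complete argument takes about a page and uses only the definitions.

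## 1 Introduction

In deductive verification [6, 10], a program is annotated with contracts and loop invariants, and a *verification condition generator* (VCGen) turns it into logical formulas. The VCGen is *sound* if the validity of these formulas implies that the program meets its specification. An ordinary specification describes one execution. A *relational property* [4], such as non-interference or the equivalence of two implementations, describes several.

Blatter, Kosmatov, Prevosto and Le Gall [1] verify a relational property of $n$ commands by nesting $n$ calls to a VCGen, each on its own memory state. Their main result [1, Th. 3] is that this method is sound for partial correctness, in a language $\mathcal L$ with pointers and recursive procedures.

*Motivation.* The method is easy to state, but its soundness proof has several layers. Most of them arise because the VCGen is analyzed by induction on commands, which does not handle recursive calls.

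**Example 1 (Motivating Example).** Consider a single procedure $y$ with precondition $\mathit{True}$, postcondition $x_1=0$ and body

$$\mathbf{if}\ x_1=0\ \mathbf{then}\ \{\mathbf{skip}\}\ \mathbf{else}\ \{x_1:=x_1-1;\ \mathbf{call}(y)\}.$$

The body is not a subterm of $\mathbf{call}(y)$, so a structural induction knows nothing about it when it reaches the call. The proof in [1] therefore first assumes that all contracts are valid. It then removes this assumption by varying the implementations of the procedures, inlining bodies to a bounded depth and replacing the remaining calls by divergent loops.

However, an *execution* of the body is a subtree of the execution of the call. An induction on executions can use it directly. ∎

*Approach.* We fix one terminating execution, from $\sigma$ to $\sigma'$, and let the postcondition $f$ vary. Given the procedure conditions, we show that the auxiliary and main conditions at $\sigma$ imply $f(\sigma')$. Loops and recursive calls are ordinary cases of this induction. Since $f$ is arbitrary, it can itself be a verification condition. This observation handles both sequential composition and the passage from one program to $n$ programs.

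*Contributions.* This paper provides:

- a complete proof of [1, Th. 3], with unchanged hypotheses and conclusion, from one lemma;
- as an immediate consequence of that lemma, the soundness of the same VCGen for partial-correctness Hoare triples [1, Th. 2].

The language, the generator and the theorems are those of [1], and induction on derivations is a textbook technique [17]. The contribution is the shorter proof, which has not been mechanized.

*Outline.* Sections 2 and 3 recall the language and the notions of correctness. Section 4 defines the VCGen and proves the lemma, and Section 5 deduces the main theorem. Section 6 compares the argument with earlier proofs, and Section 7 concludes.

## 2 Syntax and Semantics of the Language $\mathcal L$

### 2.1 States, Expressions and Commands

A *memory state* is a function $\sigma:\mathbb N\to\mathbb N$, where $\sigma(i)$ is the value of location $x_i$. The letters $\sigma,\rho,\tau$ range over states, and $\sigma[i/v]$ is $\sigma$ with the value at $i$ replaced by $v$. An *assertion* is a predicate on states.

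Arithmetic expressions $a$ are built with $+$, $\times$ and truncated subtraction from constants and the terms $x_i$, $*x_i$ and $\&x_i$. These three terms evaluate to $\sigma(i)$, $\sigma(\sigma(i))$ and $i$. Boolean expressions $b$ are built from constants, comparisons and connectives. We write $a(\sigma)$ and $b(\sigma)$ for values in state $\sigma$.

We group three commands under the name *elementary*. Each elementary command $e$ has an update function $u_e$:

$$u_{\mathbf{skip}}(\sigma)=\sigma,\qquad u_{x_i:=a}(\sigma)=\sigma[i/a(\sigma)],\qquad u_{*x_i:=a}(\sigma)=\sigma[\sigma(i)/a(\sigma)].$$

With $P,I$ ranging over assertions and $y$ over procedure names, the commands are

$$c::= e\mid \mathbf{assert}(P)\mid c;c\mid \mathbf{if}\ b\ \mathbf{then}\ c\ \mathbf{else}\ c\mid \mathbf{call}(y)\mid \mathbf{while}\ b\ \mathbf{inv}\ I\ \mathbf{do}\ c.$$

A *procedure environment* $\psi$ gives each name $y$ a command $\mathrm{body}_y$. A *contract environment* $\phi$ gives it two assertions, $\mathrm{pre}_y$ and $\mathrm{post}_y$. Bodies may call one another without restriction. We fix arbitrary $\psi$ and $\phi$ for the whole paper and mostly omit them from the notation.

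### 2.2 Operational Semantics

We write $\langle c,\sigma\rangle\to\sigma'$ when this judgment has a finite derivation by the following rules, in which $w$ stands for $\mathbf{while}\ b\ \mathbf{inv}\ I\ \mathbf{do}\ d$.

$$\frac{}{\langle e,\sigma\rangle\to u_e(\sigma)}\qquad
\frac{}{\langle \mathbf{assert}(P),\sigma\rangle\to\sigma}$$

$$\frac{\langle c_0,\sigma\rangle\to\rho\quad\langle c_1,\rho\rangle\to\sigma'}{\langle c_0;c_1,\sigma\rangle\to\sigma'}\qquad
\frac{\langle \mathrm{body}_y,\sigma\rangle\to\sigma'}{\langle \mathbf{call}(y),\sigma\rangle\to\sigma'}$$

$$\frac{b(\sigma)\quad\langle c_0,\sigma\rangle\to\sigma'}{\langle \mathbf{if}\ b\ \mathbf{then}\ c_0\ \mathbf{else}\ c_1,\sigma\rangle\to\sigma'}\qquad
\frac{\neg b(\sigma)\quad\langle c_1,\sigma\rangle\to\sigma'}{\langle \mathbf{if}\ b\ \mathbf{then}\ c_0\ \mathbf{else}\ c_1,\sigma\rangle\to\sigma'}$$

$$\frac{\neg b(\sigma)}{\langle w,\sigma\rangle\to\sigma}\qquad
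\frac{b(\sigma)\quad\langle d,\sigma\rangle\to\rho\quad\langle w,\rho\rangle\to\sigma'}{\langle w,\sigma\rangle\to\sigma'}$$

## 3 Functional and Relational Correctness

Let $(v_k)^n$ denote the sequence $(v_1,\dots,v_n)$, which is the empty sequence $[\,]$ for $n=0$. A *relational assertion* over $n$ states is a predicate on sequences of $n$ states.

**Definition 1 (Relational Correctness).** Let $(c_k)^n$ be commands, and let $\widehat P,\widehat Q$ be relational assertions over $n$ states. We write $\psi:\{\widehat P\}(c_k)^n\{\widehat Q\}$ if, for all $(\sigma_k)^n$ and $(\sigma'_k)^n$,

$$\widehat P((\sigma_k)^n)\ \land\ \bigwedge_{i=1}^n\big(\langle c_i,\sigma_i\rangle\to\sigma'_i\big)\ \Rightarrow\ \widehat Q((\sigma'_k)^n).$$

The case $n=1$ is the usual partial-correctness *Hoare triple* $\psi:\{P\}c\{Q\}$.

## 4 Verification Condition Generation for One Command

### 4.1 The Generator

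The VCGen of [1] consists of three functions.

**Definition 2 (Main condition $\mathcal T_c$).** For a command, a state $\sigma$ and an assertion $f$:

$$\begin{aligned}
\mathcal T_c[e](\sigma,f)&\triangleq\forall\tau.\ \tau=u_e(\sigma)\Rightarrow f(\tau)\\
\mathcal T_c[\mathbf{assert}(P)](\sigma,f)&\triangleq\forall\tau.\ \tau=\sigma\land P(\sigma)\Rightarrow f(\tau)\\
\mathcal T_c[c_0;c_1](\sigma,f)&\triangleq\mathcal T_c[c_0]\big(\sigma,\lambda\tau.\,\mathcal T_c[c_1](\tau,f)\big)\\
\mathcal T_c[\mathbf{if}\ b\ \mathbf{then}\ c_0\ \mathbf{else}\ c_1](\sigma,f)&\triangleq\big(b(\sigma)\Rightarrow\mathcal T_c[c_0](\sigma,f)\big)\land\big(\neg b(\sigma)\Rightarrow\mathcal T_c[c_1](\sigma,f)\big)\\
\mathcal T_c[\mathbf{call}(y)](\sigma,f)&\triangleq\mathrm{pre}_y(\sigma)\Rightarrow\big(\forall\tau.\ \mathrm{post}_y(\tau)\Rightarrow f(\tau)\big)\\
\mathcal T_c[\mathbf{while}\ b\ \mathbf{inv}\ I\ \mathbf{do}\ d](\sigma,f)&\triangleq I(\sigma)\Rightarrow\big(\forall\tau.\ I(\tau)\land\neg b(\tau)\Rightarrow f(\tau)\big)
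\end{aligned}$$

This condition takes annotations on trust. For instance, $\mathcal T_c[\mathbf{assert}(\mathit{False})](\sigma,f)$ holds for every $f$. The other two functions check the annotations.

**Definition 3 (Auxiliary condition $\mathcal T_a$).** For a command and a state $\sigma$:

$$\begin{aligned}
\mathcal T_a[e](\sigma)&\triangleq\mathit{True}\\
\mathcal T_a[\mathbf{assert}(P)](\sigma)&\triangleq P(\sigma)\\
\mathcal T_a[c_0;c_1](\sigma)&\triangleq\mathcal T_a[c_0](\sigma)\land\mathcal T_c[c_0]\big(\sigma,\lambda\tau.\,\mathcal T_a[c_1](\tau)\big)\\
\mathcal T_a[\mathbf{if}\ b\ \mathbf{then}\ c_0\ \mathbf{else}\ c_1](\sigma)&\triangleq\big(b(\sigma)\Rightarrow\mathcal T_a[c_0](\sigma)\big)\land\big(\neg b(\sigma)\Rightarrow\mathcal T_a[c_1](\sigma)\big)\\
\mathcal T_a[\mathbf{call}(y)](\sigma)&\triangleq\mathrm{pre}_y(\sigma)\\
\mathcal T_a[\mathbf{while}\ b\ \mathbf{inv}\ I\ \mathbf{do}\ d](\sigma)&\triangleq I(\sigma)\land\big(\forall\tau.\ I(\tau)\land b(\tau)\Rightarrow\mathcal T_a[d](\tau)\big)\\
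&\qquad\land\big(\forall\tau.\ I(\tau)\land b(\tau)\Rightarrow\mathcal T_c[d](\tau,I)\big)
\end{aligned}$$

The parentheses in the clause for conditionals are left implicit in [1].

**Definition 4 (Procedure condition $\mathcal T_f$).**

$$\mathcal T_f(\phi,\psi)\triangleq\forall y,\sigma.\ \mathrm{pre}_y(\sigma)\Rightarrow\mathcal T_a[\mathrm{body}_y](\sigma)\land\mathcal T_c[\mathrm{body}_y](\sigma,\mathrm{post}_y).$$

### 4.2 Soundness Along an Execution

**Lemma 1 (Execution Lemma).** *Assume $\mathcal T_f(\phi,\psi)$, and let $\langle c,\sigma\rangle\to\sigma'$. For every assertion $f$, if*

$$\mathcal T_a[c](\sigma)\quad\text{and}\quad\mathcal T_c[c](\sigma,f),\tag{1}$$

*then $f(\sigma')$.*

*Proof.* We use induction on the derivation of $\langle c,\sigma\rangle\to\sigma'$. The induction hypothesis (IH) applies to each execution among the premises of the last rule, with any assertion in place of $f$.

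- *Elementary command or assertion.* Take $\tau=\sigma'$ in $\mathcal T_c[c](\sigma,f)$. The required equality holds by the semantic rule. For $\mathbf{assert}(P)$, the further requirement $P(\sigma)$ is $\mathcal T_a[c](\sigma)$.

- *Conditional.* The premise executes the branch selected by $b(\sigma)$, from $\sigma$ to $\sigma'$. Conditions (1) imply the same conditions for that branch, so IH gives $f(\sigma')$.

- *Sequence.* The premises are $\langle c_0,\sigma\rangle\to\rho$ and $\langle c_1,\rho\rangle\to\sigma'$. Conditions (1) unfold to

  $$\mathcal T_a[c_0](\sigma),\qquad\mathcal T_c[c_0]\big(\sigma,\lambda\tau.\,\mathcal T_a[c_1](\tau)\big),\qquad\mathcal T_c[c_0]\big(\sigma,\lambda\tau.\,\mathcal T_c[c_1](\tau,f)\big).$$

  Apply IH to the first premise twice, once with each displayed $\lambda$-term. This gives $\mathcal T_a[c_1](\rho)$ and $\mathcal T_c[c_1](\rho,f)$. IH for the second premise then gives $f(\sigma')$.

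- *Call.* The premise is $\langle\mathrm{body}_y,\sigma\rangle\to\sigma'$. By (1), $\mathrm{pre}_y(\sigma)$ holds and $\mathrm{post}_y$ implies $f$. From $\mathcal T_f(\phi,\psi)$ we obtain $\mathcal T_a[\mathrm{body}_y](\sigma)$ and $\mathcal T_c[\mathrm{body}_y](\sigma,\mathrm{post}_y)$. IH gives $\mathrm{post}_y(\sigma')$, hence $f(\sigma')$.

- *Loop.* For $c=\mathbf{while}\ b\ \mathbf{inv}\ I\ \mathbf{do}\ d$, conditions (1) are equivalent to $I(\sigma)$ together with

  $$\forall\tau.\ I(\tau)\land b(\tau)\Rightarrow\mathcal T_a[d](\tau)\land\mathcal T_c[d](\tau,I),\tag{2}$$

  $$\forall\tau.\ I(\tau)\land\neg b(\tau)\Rightarrow f(\tau).\tag{3}$$

  If $\neg b(\sigma)$, then $\sigma'=\sigma$ and (3) gives $f(\sigma')$. Otherwise the premises are $\langle d,\sigma\rangle\to\rho$ and $\langle c,\rho\rangle\to\sigma'$. By (2) at $\sigma$, IH applies to the first premise with assertion $I$, and gives $I(\rho)$. Since (2) and (3) do not mention the initial state, conditions (1) also hold at $\rho$. IH for the second premise gives $f(\sigma')$. ∎

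**Corollary 1 (Soundness for Hoare Triples, [1, Th. 2]).** *Assume $\mathcal T_f(\phi,\psi)$, and assume that every state $\sigma$ satisfying $P$ satisfies $\mathcal T_a[c](\sigma)$ and $\mathcal T_c[c](\sigma,Q)$. Then $\psi:\{P\}c\{Q\}$.*

*Proof.* Take $f=Q$ in Lemma 1. ∎

## 5 Verification of Relational Properties

For several commands, the auxiliary conditions are conjoined and the main conditions are nested.

**Definition 5 (Functions $\mathcal T_{ar}$ and $\mathcal T_{cr}$).** Let

$$\mathcal T_{ar}((c_k)^n,(\sigma_k)^n)\triangleq\bigwedge_{i=1}^n\mathcal T_a[c_i](\sigma_i).$$

Let $\mathcal T_{cr}([\,],[\,],\widehat Q)\triangleq\widehat Q([\,])$ and, for $n\ge1$,

$$\mathcal T_{cr}((c_k)^n,(\sigma_k)^n,\widehat Q)\triangleq
\mathcal T_c[c_n]\Big(\sigma_n,\ \lambda\tau_n.\,\mathcal T_{cr}\big((c_k)^{n-1},(\sigma_k)^{n-1},\lambda(\tau_k)^{n-1}.\,\widehat Q((\tau_k)^n)\big)\Big).$$

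Each application of Lemma 1 removes one level of this nesting.

**Theorem 1 (Soundness of the Relational VCGen, [1, Th. 3]).** *Let $\psi$ and $\phi$ be any procedure and contract environments. Let $(c_k)^n$ be commands of $\mathcal L$, with $n\ge0$, and let $\widehat P,\widehat Q$ be relational assertions over $n$ states. Assume*

$$\mathcal T_f(\phi,\psi),\tag{4}$$

$$\forall(\sigma_k)^n.\ \widehat P((\sigma_k)^n)\Rightarrow\mathcal T_{ar}((c_k)^n,(\sigma_k)^n),\tag{5}$$

$$\forall(\sigma_k)^n.\ \widehat P((\sigma_k)^n)\Rightarrow\mathcal T_{cr}((c_k)^n,(\sigma_k)^n,\widehat Q).\tag{6}$$

*Then $\psi:\{\widehat P\}(c_k)^n\{\widehat Q\}$.*

*Proof.* Fix executions $\langle c_i,\sigma_i\rangle\to\sigma'_i$, for $1\le i\le n$, whose initial states satisfy $\widehat P$. For $0\le j\le n$, put

$$F_j\triangleq\mathcal T_{cr}\big((c_k)^j,(\sigma_k)^j,\ \lambda(\tau_k)^j.\,\widehat Q(\tau_1,\dots,\tau_j,\sigma'_{j+1},\dots,\sigma'_n)\big).$$

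Then $F_n$ holds by (6), and $F_0$ is the goal $\widehat Q((\sigma'_k)^n)$.

For $j\ge1$, Definition 5 unfolds $F_j$ to a formula $\mathcal T_c[c_j](\sigma_j,f)$ in which $f(\sigma'_j)$ is exactly $F_{j-1}$. By (5) we have $\mathcal T_a[c_j](\sigma_j)$. Lemma 1, which applies by (4), therefore gives $F_j\Rightarrow F_{j-1}$. Hence $F_0$ holds. ∎

**Example 2.** For the procedure of Example 1, $\mathcal T_f$ holds by unfolding. Take $c_1=c_2=\mathbf{call}(y)$, let $\widehat P$ be $\mathit{True}$, and let $\widehat Q$ say that the two final values of $x_1$ agree. Omitting the trivial preconditions, the proof passes through

$$\begin{aligned}
F_2&:\quad\forall\tau_2.\ \tau_2(1)=0\Rightarrow\big(\forall\tau_1.\ \tau_1(1)=0\Rightarrow\tau_1(1)=\tau_2(1)\big),\\
F_1&:\quad\forall\tau_1.\ \tau_1(1)=0\Rightarrow\tau_1(1)=\sigma'_2(1),\\
F_0&:\quad\sigma'_1(1)=\sigma'_2(1).
\end{aligned}$$

The recursion depths of the two executions never appear. ∎

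**Remark 1 (Other Generators).** It is observed in [1] that Theorem 1 holds for any three functions $\mathcal T_c,\mathcal T_a,\mathcal T_f$ satisfying the statement of Corollary 1. Our proof keeps this generality. Such functions satisfy Lemma 1, as one sees by taking $Q=f$ and $P=\lambda\sigma.\,\mathcal T_a[c](\sigma)\land\mathcal T_c[c](\sigma,f)$. The proof of Theorem 1 uses nothing else about them.

## 6 Related Work

*Earlier Proof of the Theorem.* The only earlier proof of Theorem 1 that we know is that of [1]. Its authors later added an optimized generator and relational contracts [2]. That work keeps the recursion theorem and derives the soundness of the optimized generator from that of the original one, so it builds on the first proof without shortening it.

The table below compares the two arguments. Numbers in the middle column refer to [1].

| Task | Proof in [1] | Present proof |
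|---|---|---|
| Recursive calls | A theory of $k$-inliners and an induction on $k$ (Lemma 1 and Th. 1, after [3]); correctness of bodies in every environment satisfying the contracts (Lemma 3) | The call case of Lemma 1 |
| Other commands | A separate structural induction, assuming valid contracts (Lemma 2), combined with the above in Th. 2 | The other cases of the same induction |
| Several commands | An induction on $n$ that converts to and from Hoare triples and re-establishes the hypotheses for new relational assertions (Remarks 1 and 2, Th. 3) | The chain $F_n\Rightarrow\dots\Rightarrow F_0$, with all executions fixed |

The text of [1] only outlines its Lemmas 1 and 2 and leaves their details to a Coq development, whereas Section 4.2 treats every case. Our proof transforms no program, never changes $\psi$, and introduces no auxiliary semantics or proof system. It also needs no lemma saying that $\mathcal T_c$ is monotone or distributes over conjunction, because the sequence case uses its induction hypothesis twice. The recursion theorem of [1] is of independent interest, since it does not refer to any generator. We bypass it and do not reprove it.

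*Soundness of Verification Condition Generation.* Justifying verification conditions by induction along an execution goes back to Floyd [6]. Marché and Tafat [12] follow this idea for a small-step semantics, showing that weakest preconditions are preserved by reduction. Herms, Marché and Monate [9] certify a generator using co-induction. Lemma 1 belongs to this line of work, and we claim no novelty for its proof principle.

Homeier and Martin [11] verify a generator for mutually recursive procedures together with a system of proof rules. Von Oheimb [15] and Nipkow [14] prove Hoare logics for recursion sound using a semantics indexed by call depth. No index is needed here, because $\mathcal T_f$ is a formula about annotations. It can be applied to the execution of a body without first knowing that any contract is valid.

Recent mechanized generators include those for Dafny [13], for B3 [7] and for Leanified Hoare Logic [16]. The last of these uses both a judgment about a single initial state and a generator in continuation style, two features shared by Lemma 1. These developments concern other languages and generators, and we make no comparison with their proof scripts.

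*Relational Property Verification.* Nesting of weakest preconditions is also a proof rule in the hypersafety logics of D'Osualdo, Farzan and Dreyer [5] and of Gladshtein et al. [8]. The chain in Theorem 1 applies the same idea to generated formulas. It removes the commands in the same order as [1], without forming a triple at each stage.

## 7 Conclusion

The relational VCGen of [1] is sound for partial correctness by one induction on executions, followed by one use of the resulting lemma per command. Mutual recursion is a single case of that induction. It remains to mechanize this proof, and to see whether a similarly direct argument covers the relational procedure contracts of [2], which link calls in different executions and are not treated here.
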